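\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Lq}[2]{\|#1\|_{L^{#2}}}

\begin{document}

\title{An Elementary Proof of Decomposition Accuracy for Kronecker-Structured Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the decomposition accuracy theorem of He and Joseph, which bounds the angle between each factor of a noisy Kronecker product and its estimate. Symmetry reduces the angle to a single entry of the estimate, and a single row of the eigenvalue equation bounds that entry. Chi-square moments and Markov's inequality then complete the proof. The argument needs no subspace perturbation theorem, no estimate of the spectral norm of a random matrix, and no covering argument. It yields explicit constants at every signal strength. We also recover the accompanying denoising theorem, and show that both guarantees hold for the exact least-squares decomposition.
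\end{abstract}

\section{Introduction}

\IEEEPARstart{K}{ronecker} products describe signals that separate across several dimensions, such as the pilots received through an intelligent reflecting surface. A noisy observation of such a signal has the form
\begin{equation}\label{eq.model}
    \bar{\bm y}=\otimes_{i=1}^I\bm y_i+\bar{\bm n}\in\mathbb{R}^{\bar M},
\end{equation}
where the factors $\bm y_i\in\mathbb{R}^{M_i}$ are nonzero, $\bar M=\prod_{i=1}^IM_i$, and $\bar{\bm n}\sim\mathcal{N}(\bm 0,\sigma_\mathrm{t}^2\bm I)$. He and Joseph~\cite{he2024} estimate the factors by the truncated higher-order singular value decomposition (HOSVD)~\cite{delathauwer2000} and then treat each dimension separately. Their main guarantee~\cite[Theorem~1]{he2024} concerns the angle $\vartheta_i$ between $\bm y_i$ and its estimate. Let $\lambda=\|\otimes_{i=1}^I\bm y_i\|_2/\sigma_\mathrm{t}$, and suppose that
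\begin{equation}\label{eq.gap}
    \lambda^2\geq C_\mathrm{gap}\Big(\sqrt{\bar M}+\max_{1\leq i\leq I}M_i\Big)
\end{equation}
with $C_\mathrm{gap}$ large. The guarantee is that, for some constants $c,C>0$ and each $i$, the inequality
\begin{equation}\label{eq.target}
    \sin\vartheta_i\leq C\left(\sqrt{M_i}\,\lambda^{-1}+\sqrt{\bar M}\,\lambda^{-2}\right)
\end{equation}
fails with probability at most $Ce^{-cM_i}$.

After matricization, \eqref{eq.target} is a statement about the leading singular vector of a rank-one matrix plus an $m\times p$ standard Gaussian matrix $\bm Z$. There are two established ways to prove it, and both require control of the noise in all directions at once.

First, the proof in~\cite{he2024} invokes the one-sided subspace bounds of Cai and Zhang~\cite{cai2018}, who established the rate and its optimality for matrices (see~\cite{zhang2018} for tensors). These bounds rest on a dedicated perturbation inequality and on concentration estimates for a singular value gap and a projected noise matrix.

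Second, one can apply the Davis--Kahan theorem~\cite{davis1970} to the centered Gram matrix, as Nadler~\cite{nadler2008} does for the spiked covariance model. This is the shortest earlier route known to us. Its main work lies in the high-probability estimate
\begin{equation}\label{eq.wishart}
    \|\bm Z\bm Z^\T-p\bm I\|=\mathcal{O}(\sqrt{mp}+m).
\end{equation}
Proofs of~\eqref{eq.wishart} use a covering of the sphere with Bernstein's inequality~\cite{vershynin2010}, Gaussian comparison with concentration of measure~\cite{davidson2001}, or a random test vector with a moment inequality for independent sums~\cite{bahmani2025}.

We give a proof that needs neither a perturbation theorem nor an estimate such as~\eqref{eq.wishart}. The paper makes three contributions:
\begin{itemize}
    \item \emph{Elementary Proof}: We obtain~\eqref{eq.target} from one scalar equation, with $C=17$, failure probability $e^{-M_i}$, and no condition on $\lambda$ (Sec.~\ref{sec.accuracy}). The whole proof is in Appendix~\ref{app.accuracy}.
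    \item \emph{Denoising Analysis}: The same moment calculation gives~\cite[Theorem~2]{he2024} in a slightly stronger form (Sec.~\ref{sec.denoising}).
    \item \emph{Extension}: We prove~\eqref{eq.target} for the exact solution of the least-squares problem that HOSVD approximates (Sec.~\ref{sec.extension}).
\end{itemize}

The ingredients have precedents. Paul~\cite{paul2007} showed that the noise part of a sample eigenvector has a uniformly distributed direction. Li \emph{et al.}~\cite{li2021} use this symmetry to bound a linear function of that part by its norm, whereas we use it in the opposite direction. Isolating the diagonal term in one row of the eigenvalue equation is the idea behind Gershgorin's theorem~\cite[Sec.~6.1]{horn2013}. Replacing a maximum over a sphere by a high moment in a random direction appears in Barvinok~\cite{barvinok2002}, Bahmani~\cite{bahmani2025}, and Dartois and McKenna~\cite{dartois2026}, the last two for norms of random matrices and tensors. The simplification here comes from applying this device to the estimate itself, so that no matrix norm has to be estimated.

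\emph{Notation:} We write $[I]=\{1,\ldots,I\}$, $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm. For a random scalar or vector, $\Lq{\bm w}{q}=(\mathbb{E}\|\bm w\|_2^q)^{1/q}$. A vector or matrix is standard Gaussian if its entries are independent $\mathcal{N}(0,1)$ variables.

\section{Decomposition of Kronecker-Structured Measurements}

This section defines the estimates and puts the problem in matrix form. Let $\bm u_i=\bm y_i/\|\bm y_i\|_2$ and $\bm y=\otimes_{i=1}^I\bm y_i$. A decomposition selects unit vectors $\hat{\bm u}_i$ and returns
\begin{equation}\label{eq.reconstruction}
    \hat{\bm y}=\xi\otimes_{i=1}^I\hat{\bm u}_i,\qquad \xi=\bar{\bm y}^\T(\otimes_{i=1}^I\hat{\bm u}_i).
\end{equation}
The factor estimates of~\cite{he2024} are $\hat{\bm y}_i=\hat{\bm u}_i$ for $i<I$ and $\hat{\bm y}_I=\xi\hat{\bm u}_I$. Hence, $\vartheta_i=\arccos|\bm u_i^\T\hat{\bm u}_i|$.

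\subsection{Truncated HOSVD}

Fix $i\in[I]$, and abbreviate $m=M_i$, $p=\bar M/M_i$, $\bm u=\bm u_i$, $\bm v=\otimes_{j\neq i}\bm u_j$, and $\bm x=\hat{\bm u}_i$. The $i$th mode matricization of $\bar{\bm y}/\sigma_\mathrm{t}$ is
\begin{equation}\label{eq.matrix}
    \bm Y=\lambda\bm u\bm v^\T+\bm Z\in\mathbb{R}^{m\times p},
\end{equation}
where $\bm Z$ is standard Gaussian. HOSVD takes $\bm x$ to be a leading left singular vector of $\bm Y$. This is the estimate computed and analyzed in~\cite{he2024}. Since $\bm Y$ has a density, its largest singular value is almost surely simple, so $\bm x$ is unique up to sign. The sign plays no role below.

\subsection{Exact Least Squares}

In~\cite{he2024}, HOSVD serves to minimize $\|\bar{\bm y}-\otimes_{i=1}^I\bm z_i\|_2$ over the vectors $\bm z_i$. It finds the exact minimizer when $I\leq2$, but not in general. The exact minimizer has the form~\eqref{eq.reconstruction}, with the unit vectors chosen to maximize $\xi$. These vectors are also almost surely unique up to sign. Indeed, the maximum is a finite convex function of $\bar{\bm y}$, and hence differentiable almost everywhere, while every maximizing product is a subgradient.

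\section{Error Analysis and Extensions}

We now state the accuracy bound and explain why its proof is short. We then turn to denoising and to the least-squares estimate.

\subsection{Analysis of Decomposition Accuracy}\label{sec.accuracy}

The following result contains~\cite[Theorem~1]{he2024}.

\begin{thm}[Decomposition Accuracy]\label{thm.accuracy}
    Consider the model~\eqref{eq.model} with any $\lambda>0$. For each $i\in[I]$, with probability at least $1-e^{-M_i}$, the HOSVD estimate satisfies
    \begin{equation*}
        \sin\vartheta_i\leq17\left(\sqrt{M_i}\,\lambda^{-1}+\sqrt{\bar M}\,\lambda^{-2}\right).
    \end{equation*}
\end{thm}
\begin{proof}
    The proof is in Appendix~\ref{app.accuracy}.
\end{proof}

To see the idea, take $\bm u$ as the first coordinate vector, so that $\sin\vartheta_i$ is the length of $(x_2,\ldots,x_m)$. This vector has no preferred direction. A single entry is therefore typically smaller than the length by a factor of order $\sqrt m$, but in $L^{2m}$ it is smaller by a factor of at most two. The same order $2m$ is what Markov's inequality needs to give probability $e^{-m}$. So it suffices to bound $x_2$. The equation for $x_2$ involves only inner products with one fixed row of the noise, and their moments are explicit.

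The earlier routes bound the whole noise matrix and then transfer the bound to the singular vector. Neither stage is present here, and the second singular value never appears. In exchange, the argument is specific to the setting of~\cite{he2024}, namely rank one and Gaussian noise, while~\cite{cai2018} also covers higher rank and sub-Gaussian noise. We also note that dropping~\eqref{eq.gap} does not make weak signals recoverable, since the bound exceeds one when $\lambda^2\leq M_i+\sqrt{\bar M}$.

\subsection{Analysis of Denoising}\label{sec.denoising}

The next result concerns the error of the reconstructed signal.

\begin{thm}[Denoising Effect]\label{thm.denoising}
    Consider the model~\eqref{eq.model} with any $\lambda>0$, and let $\hat{\bm y}$ be either the HOSVD or the least-squares estimate. With probability at least $1-\sum_{i=1}^Ie^{-M_i}$,
    \begin{equation}\label{eq.denoising}
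        \|\hat{\bm y}-\bm y\|_2\leq2\sigma_\mathrm{t}\sum_{i=1}^I\left[3\sqrt{M_i}+\sqrt{\bar M/M_i}\right].
    \end{equation}
    Further, for fixed dimensions and directions $\bm u_i$,
    \begin{equation}\label{eq.limit}
        \lim_{\lambda\to\infty}\sigma_\mathrm{t}^{-2}\,\mathbb{E}\|\hat{\bm y}-\bm y\|_2^2=\sum_{i=1}^IM_i+1-I.
    \end{equation}
\end{thm}
\begin{proof}
    The proof is in Appendix~\ref{app.denoising}.
\end{proof}

The bound in~\cite[Theorem~2]{he2024} has the additional term $\sigma_\mathrm{t}(1+2\sqrt{\max_iM_i})$ and three times the failure probability. Its proof treats the squared noise component along $\hat{\bm y}$ as a chi-square variable, although this direction depends on the noise. Our proof avoids that step. The limit~\eqref{eq.limit} is a precise form of the first-order approximation that~\cite{he2024} takes from~\cite{balda2016}.

\subsection{Extension to Exact Least Squares}\label{sec.extension}

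The statement of~\cite[Theorem~1]{he2024} refers to the least-squares problem, while its proof treats HOSVD. The last result covers the exact minimizer as well, so that the theorem holds under either reading.

\begin{thm}[Least-Squares Accuracy]\label{thm.ls}
    There are absolute constants $C_\mathrm{gap},C>0$ such that, under~\eqref{eq.model} and~\eqref{eq.gap} and for each $i\in[I]$, the least-squares estimate satisfies~\eqref{eq.target} with probability at least $1-2e^{-M_i}$.
\end{thm}
\begin{proof}
    The proof is in Appendix~\ref{app.ls}.
\end{proof}

\section{Conclusion}

We derived the accuracy of the Kronecker decomposition from rotational symmetry, one row of the eigenvalue equation, and chi-square moments. The same tools gave the denoising guarantee and covered the exact least-squares estimate. It remains to be seen whether a single row suffices when the noise is not rotationally invariant.

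\appendices

\section{Proof of Theorem~\ref{thm.accuracy}}\label{app.accuracy}

For an integer $k\geq1$, let $\mu_d=\Lq{\bm g}{2k}$, where $\bm g\in\mathbb{R}^d$ is standard Gaussian. If $\bm G$ is a standard Gaussian matrix with $d$ rows, independent of a random vector $\bm a$, then conditioning on $\bm a$ gives
\begin{equation}\label{eq.product}
    \Lq{\bm G\bm a}{2k}=\mu_d\Lq{\bm a}{2k}.
\end{equation}
We use two standard bounds on these moments.

\begin{lemma}\label{lm.moments}
    For all $d\geq1$, we have $\mu_d\leq\sqrt{d+k-1}$ and $\mu_d/\mu_1\leq2^{(d+k)/(2k)}$. In particular, $\mu_d\leq2\mu_1$ if $d\leq k$.
\end{lemma}
\begin{proof}
    The chi-square moment is $\mu_d^{2k}=\prod_{j=0}^{k-1}(d+2j)$, so the first bound is the inequality of arithmetic and geometric means. The second follows from
    \begin{equation*}
        \prod_{j=0}^{k-1}\frac{d+2j}{1+2j}\leq\prod_{j=0}^{k-1}\frac{d+j}{1+j}=\binom{d+k-1}{k}\leq2^{d+k}.\qedhere
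    \end{equation*}
\end{proof}

We work with~\eqref{eq.matrix} and set $k=m$. We may assume $m\geq2$ and $\lambda\geq2\sqrt m$, as the claim is trivial otherwise. After an orthogonal change of coordinates, $\bm u=(1,0,\ldots,0)^\T$.

\emph{Step 1: Reduction to one entry.}
Let $\bm w=(x_2,\ldots,x_m)^\T$, so that $\|\bm w\|_2=\sin\vartheta_i$. Left multiplication by an orthogonal matrix $\bm Q$ that fixes $\bm u$ preserves the distribution of $\bm Y$ and maps $\pm\bm x$ to $\pm\bm Q\bm x$. Thus, $|\bm a^\T\bm w|$ is distributed as $\|\bm a\|_2|x_2|$ for every fixed $\bm a\in\mathbb{R}^{m-1}$. Take an independent standard Gaussian $\bm g\in\mathbb{R}^{m-1}$. Conditioning on $\bm w$ and on $\bm g$, respectively, gives
\begin{equation*}
    \mu_1\Lq{\bm w}{2m}=\Lq{\bm g^\T\bm w}{2m}=\mu_{m-1}\Lq{x_2}{2m}.
\end{equation*}
By Lemma~\ref{lm.moments},
\begin{equation}\label{eq.symmetry}
    \Lq{\sin\vartheta_i}{2m}\leq2\Lq{x_2}{2m}.
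\end{equation}

\emph{Step 2: The equation for that entry.}
Let $\bm z_j^\T$ be the $j$th row of $\bm Z$, and let $s=\|\bm Y\|$. We write $\bm Y_-$, $\bm Z_-$, and $\bm x_-$ for $\bm Y$, $\bm Z$, and $\bm x$ with the second row deleted. The second row of $\bm Y\bm Y^\T\bm x=s^2\bm x$ reads
\begin{equation*}
    (s^2-\|\bm z_2\|_2^2)\,x_2=\bm x_-^\T\bm Y_-\bm z_2.
\end{equation*}
The right-hand side has absolute value at most $\|\bm Y_-\bm z_2\|_2\leq\lambda|\bm v^\T\bm z_2|+\|\bm Z_-\bm z_2\|_2$. Also, $s$ is at least the length $\|\lambda\bm v+\bm z_1\|_2$ of the first row of $\bm Y$, so
\begin{equation*}
    s^2-\|\bm z_2\|_2^2\geq\lambda^2+2\lambda\bm v^\T\bm z_1+(\bm z_1+\bm z_2)^\T(\bm z_1-\bm z_2).
\end{equation*}
Multiplying by $|x_2|$ and using $|x_2|\leq1$, we get the deterministic inequality
\begin{multline}\label{eq.row}
    \lambda^2|x_2|\leq2\lambda|\bm v^\T\bm z_1|+\lambda|\bm v^\T\bm z_2|\\
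    +|(\bm z_1+\bm z_2)^\T(\bm z_1-\bm z_2)|+\|\bm Z_-\bm z_2\|_2.
\end{multline}

\emph{Step 3: Moments.}
The vectors $(\bm z_1\pm\bm z_2)/\sqrt2$ are independent and standard Gaussian, and $\bm Z_-$ is independent of $\bm z_2$. Therefore, \eqref{eq.product} gives the $L^{2m}$ norm of each term on the right of~\eqref{eq.row}, and
\begin{align*}
    \lambda^2\Lq{x_2}{2m}&\leq3\lambda\mu_1+2\mu_1\mu_p+\mu_{m-1}\mu_p\\
    &\leq\sqrt m\left(3\lambda+4\sqrt p+4\sqrt m\right)\\
    &\leq5\left(\lambda\sqrt m+\sqrt{mp}\right).
\end{align*}
The last two lines use Lemma~\ref{lm.moments} and $\lambda\geq2\sqrt m$, respectively. With $\delta=\sqrt m\,\lambda^{-1}+\sqrt{mp}\,\lambda^{-2}$, \eqref{eq.symmetry} gives $\Lq{\sin\vartheta_i}{2m}\leq10\delta$. Markov's inequality now yields
\begin{equation*}
    \mathbb{P}\{\sin\vartheta_i>17\delta\}\leq(10/17)^{2m}\leq e^{-m}.
\end{equation*}
Since $m=M_i$ and $mp=\bar M$, this is the claim. \hfill$\square$

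\section{Proof of Theorem~\ref{thm.denoising}}\label{app.denoising}

The lemma below is a vector-valued form of~\cite[Theorem~2.1(a)]{dartois2026}, proved by the argument given there.

\begin{lemma}\label{lm.maximum}
    Let $F$ be a random multilinear map from $\mathbb{R}^{d_1}\times\cdots\times\mathbb{R}^{d_t}$ to a Euclidean space, and let $F^*$ be the maximum of $\|F\|_2$ over unit arguments. If $\Lq{F(\bm a_1,\ldots,\bm a_t)}{2k}\leq\rho$ for all fixed unit vectors $\bm a_j$, then $\Lq{F^*}{2k}\leq\rho\prod_{j=1}^t(\mu_{d_j}/\mu_1)$.
\end{lemma}
\begin{proof}
    A fixed matrix $\bm A$ with leading right singular vector $\bm a$ satisfies $\|\bm A\bm g\|_2\geq\|\bm A\||\bm a^\T\bm g|$. Hence, $\mu_1\|\bm A\|\leq\Lq{\bm A\bm g}{2k}$ for standard Gaussian $\bm g$. Condition on $F$, start from maximizing arguments, and replace them one at a time by independent standard Gaussian vectors $\bm g_j$. This gives $\mu_1^t\Lq{F^*}{2k}\leq\Lq{F(\bm g_1,\ldots,\bm g_t)}{2k}$. Conditioning on the $\bm g_j$'s bounds the right-hand side by $\rho\prod_j\mu_{d_j}$.
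\end{proof}

By scaling, we take $\sigma_\mathrm{t}=1$. Let $\eta=\bar{\bm n}^\T(\otimes_{j=1}^I\bm u_j)$. For a fixed mode $i$, let $B_i=\|\bm Z\|+|\eta|$, with $\bm Z$ as in~\eqref{eq.matrix}. Both estimates satisfy
\begin{equation}\label{eq.stationary}
    \bm Y\bm f=s\bm x,\qquad s\geq\bm u^\T\bm Y\bm v=\lambda+\eta,
\end{equation}
for some $s\geq0$ and unit vector $\bm f$. For HOSVD, $\bm f$ is the leading right singular vector, and for least squares, $\bm f=\otimes_{j\neq i}\hat{\bm u}_j$. Applying $\bm P=\bm I-\bm u\bm u^\T$ gives
\begin{equation}\label{eq.projected}
    s\sin\vartheta_i=\|\bm P\bm Z\bm f\|_2,
\end{equation}
and therefore $\lambda\sin\vartheta_i\leq B_i$.

Let $\hat\eta=\bar{\bm n}^\T(\otimes_{j=1}^I\hat{\bm u}_j)$, and note that $|\hat\eta|\leq B_i$ for every $i$. Since~\eqref{eq.reconstruction} is an orthogonal projection of $\bar{\bm y}$,
\begin{equation}\label{eq.pythagoras}
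    \|\hat{\bm y}-\bm y\|_2^2=\lambda^2\Big(1-\prod_{i=1}^I(1-\sin^2\vartheta_i)\Big)+\hat\eta^2.
\end{equation}
For $I\geq2$, this is at most $\sum_iB_i^2+B_1B_2\leq(\sum_iB_i)^2$. For $I=1$, we have $\hat{\bm y}=\bar{\bm y}$ and $\|\bar{\bm n}\|_2\leq B_1$. In both cases,
\begin{equation}\label{eq.domination}
    \|\hat{\bm y}-\bm y\|_2\leq\sum_{i=1}^IB_i.
\end{equation}
Lemmas~\ref{lm.moments} and~\ref{lm.maximum}, with $k=3m$ and $F(\bm a)=\bm Z^\T\bm a$, give
\begin{align*}
    \Lq{B_i}{6m}&\leq2^{2/3}\big(\sqrt p+\sqrt{3m}\big)+\sqrt{3m}\\
    &\leq0.8\left(6\sqrt m+2\sqrt p\right).
\end{align*}
Thus, $B_i>6\sqrt m+2\sqrt p$ has probability at most $0.8^{6m}\leq e^{-m}$. A union bound over $i$ proves~\eqref{eq.denoising}.

For~\eqref{eq.limit}, fix the noise and let $\lambda\to\infty$. From~\eqref{eq.stationary},
\begin{equation*}
    \lambda+\eta\leq s=\bm x^\T\bm Y\bm f\leq\lambda|\bm u^\T\bm x||\bm v^\T\bm f|+\|\bm Z\|.
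\end{equation*}
So $s/\lambda\to1$ and, up to signs, $\bm x\to\bm u$ and $\bm f\to\bm v$. By~\eqref{eq.projected}, $\lambda^2\sin^2\vartheta_i$ tends to $\|\bm P\bm Z\bm v\|_2^2$, which has mean $M_i-1$. Also, $\hat\eta^2$ tends to $\eta^2$, which has mean one. The error~\eqref{eq.pythagoras} tends to the sum of these $I+1$ limits. The bound in~\eqref{eq.domination} is square integrable and does not depend on $\lambda$, so dominated convergence gives~\eqref{eq.limit}. \hfill$\square$

\section{Proof of Theorem~\ref{thm.ls}}\label{app.ls}

We contract the measurement to a matrix and reuse Appendix~\ref{app.accuracy}. As before, assume $\sigma_\mathrm{t}=1$, $m\geq2$, and $\bm u=(1,0,\ldots,0)^\T$. Theorem~\ref{thm.accuracy} covers $I\leq2$, so let $I\geq3$.

\emph{Step 1: Grouping the modes.}
List the modes other than $i$, and let $j$ be the first at which the running product of their sizes is at least $\sqrt p$. Put $n=M_j$. Merge the modes listed before $j$ into one group and those after $j$ into another. The groups have sizes $d_1,d_2\leq\sqrt p$, where an empty group has size one. With $k=2\max\{m,d_1,d_2\}$,
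\begin{equation}\label{eq.sizes}
    k\leq2m+2\sqrt{\bar M},\qquad kn\leq2\bar M.
\end{equation}
Let $\bm a,\bm b$ be the Kronecker products of the $\bm u_l$'s over the two groups. Define $\hat{\bm a},\hat{\bm b}$ likewise from the $\hat{\bm u}_l$'s, with signs chosen so that $\bm a^\T\hat{\bm a}\geq0$ and $\bm b^\T\hat{\bm b}\geq0$.

Let $\bm Z(\bm a',\bm b')\in\mathbb{R}^{m\times n}$ be the noise tensor contracted with $\bm a'$ and $\bm b'$ along the two groups, and denote its rows by $\bm z_l(\bm a',\bm b')^\T$. This matrix is standard Gaussian for fixed unit arguments. By the optimality of $(\hat{\bm u}_i,\hat{\bm u}_j)$, the vector $\bm x$ is a leading left singular vector of
\begin{equation}\label{eq.contracted}
    \lambda'\bm u\bm u_j^\T+\bm Z(\hat{\bm a},\hat{\bm b}),\qquad\lambda'=\lambda(\bm a^\T\hat{\bm a})(\bm b^\T\hat{\bm b}).
\end{equation}

\emph{Step 2: A coarse bound.}
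Let $K$ be the maximum of $\|\bm Z(\bm a',\bm b')\|$ over unit arguments, which is the maximum of a four-linear form. Lemma~\ref{lm.maximum}, with $k+n$ in place of $k$, gives $\Lq{K}{2(k+n)}\leq16\sqrt{k+n}$. By~\eqref{eq.gap} and~\eqref{eq.sizes}, $k+n\leq3\lambda^2/C_\mathrm{gap}$. For $C_\mathrm{gap}\geq3e\cdot192^2$, Markov's inequality shows that the event $\mathcal{E}=\{K\leq\lambda/12\}$ fails with probability at most $e^{-m}$.

Let $\bm d=\hat{\bm y}-\bm y$. Optimality gives $\|\bar{\bm n}-\bm d\|_2\leq\|\bar{\bm n}\|_2$, that is, $\|\bm d\|_2^2\leq2\bar{\bm n}^\T\bm d$. As a fourth-order tensor, $\bm d$ lies in a tensor product of four subspaces of dimension at most two. This space has an orthonormal basis of at most $16$ product vectors, so $\bar{\bm n}^\T\bm d\leq4K\|\bm d\|_2$. Consequently, the angle $\phi$ between the lines spanned by $\bm y$ and $\hat{\bm y}$ satisfies $\lambda\sin\phi\leq\|\bm d\|_2\leq8K$. Since $(\bm a^\T\hat{\bm a})(\bm b^\T\hat{\bm b})\geq\cos\phi$, we obtain $\lambda'^2\geq\lambda^2/2$ on $\mathcal{E}$, and
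\begin{equation}\label{eq.coarse}
    \max\{\|\hat{\bm a}-\bm a\|_2,\|\hat{\bm b}-\bm b\|_2\}\leq\sqrt2\sin\phi\leq12K/\lambda.
\end{equation}

\emph{Step 3: The single-row bound.}
We apply the deterministic inequality~\eqref{eq.row} to the matrix~\eqref{eq.contracted}. Put $R=\sqrt{k(k+n)}$. For the first two terms, let $F_l(\bm a',\bm b')=\bm u_j^\T\bm z_l(\bm a',\bm b')$ for $l=1,2$. Bilinearity and~\eqref{eq.coarse} give
\begin{equation*}
    \lambda'|F_l(\hat{\bm a},\hat{\bm b})|\leq\lambda|F_l(\bm a,\bm b)|+24KF_l^*.
\end{equation*}
Here, $\Lq{F_l(\bm a,\bm b)}{2m}\leq\sqrt m$ by Lemma~\ref{lm.moments}, and $\Lq{F_l^*}{2k}\leq4\sqrt k$ by Lemma~\ref{lm.maximum}. As $2k\geq4m$, the Cauchy--Schwarz inequality gives $\Lq{KF_l^*}{2m}\leq64R$.

The last two terms of~\eqref{eq.row} are bounded by the maxima of the four-linear maps
\begin{gather*}
    [(\bm z_1+\bm z_2)(\bm a',\bm b')]^\T[(\bm z_1-\bm z_2)(\bm a'',\bm b'')],\\
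    \bm Z_-(\bm a',\bm b')\,\bm z_2(\bm a'',\bm b'').
\end{gather*}
At fixed unit arguments, the two factors in each map are independent. By~\eqref{eq.product}, the $L^{2k}$ norms are $2\mu_1\mu_n$ and $\mu_{m-1}\mu_n$, both at most $2R$. By Lemma~\ref{lm.maximum}, each maximum has $L^{2k}$ norm at most $32R$. Altogether, for an absolute constant $C'$,
\begin{equation*}
    \tfrac12\lambda^2\Lq{x_2\,1_\mathcal{E}}{2m}\leq3\lambda\sqrt m+C'R.
\end{equation*}
Further, \eqref{eq.sizes} and $\lambda\geq\sqrt m$ give $R\leq k+\sqrt{kn}\leq2\lambda\sqrt m+4\sqrt{\bar M}$.

An orthogonal transformation of mode $i$ that fixes $\bm u$ leaves $K$ unchanged and acts on $\pm\bm x$ by the same matrix. Hence, Step~1 of Appendix~\ref{app.accuracy} applies to $\bm w\,1_\mathcal{E}$ and gives
\begin{equation*}
    \Lq{1_\mathcal{E}\sin\vartheta_i}{2m}\leq2\Lq{x_2\,1_\mathcal{E}}{2m}\leq C''\delta,
\end{equation*}
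with $\delta$ as in Appendix~\ref{app.accuracy} and $C''$ absolute. By Markov's inequality, $\mathbb{P}\{\sin\vartheta_i>\sqrt e\,C''\delta\}\leq e^{-m}+\mathbb{P}\{\mathcal{E}^c\}\leq2e^{-m}$. \hfill$\square$

\end{document}
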